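# The Value of Knowing the Dependency Structure in Multimodal Learning: Exact Regret for Uniform Discrete and Gaussian Modalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multimodal estimators are often tuned to a dependency structure that the learner does not actually know. We measure how much this knowledge can be worth. An oracle receives $n$ samples and the whole joint distribution, up to a separate recoding of each modality. A learner receives $N$ samples and no such description. We determine the limiting minimax regret under squared loss in two models. In the first, $k\ge2$ modalities are each uniform on $m$ symbols, the label is binary, and the divergence from conditional independence is at most $\iota$, where $1\ll\iota\ll\log m$. For $m^{1+\varepsilon}\le N\le m^{k-\varepsilon}$, the regret is $\min\{1,n\iota/(m\log N)\}+o(1)$. In the second, the modalities are independent standard Gaussian vectors in $\mathbb R^d$, the label has Gaussian noise, and the regression function has bounded gradient energy. For every such function, up to a small additive error, the oracle learns what can be expressed through the modality norms and on the order of $n/d$ linear features. When $n,N=d^{\kappa+o(1)}$ and $N/n\to\infty$, the regret is an explicit staircase in $\kappa$, which we determine away from its jumps. It first rises and then falls. Both regrets are attained by least squares over explicit, exponentially large classes.**

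## I. Introduction

The joint distribution of several modalities has far more parameters than its marginals, so multimodal learning relies on assumptions about how the modalities interact. Building on [2], Wang, Shi, Liang, Tong and Huang [1] combine the empirical distribution with its conditionally independent version. They express the best combining coefficient through the sample size, the fitness of conditional independence, and the task complexity. This coefficient depends on the true distribution, and it accounts for one candidate structure. Clusters, low rank or a suitable network architecture might help much more. This raises a broader question: how much can be gained from knowing the right structure, whatever it is, and how much of that gain can be recovered from data?

We formalize the question with an oracle that knows the distribution up to a recoding of each modality. Recodings are permutations for discrete modalities and orthogonal maps for continuous ones. This type of benchmark goes back to Robbins [3]. For a single discrete variable it can be matched with vanishing regret [4], [5], and the optimal rate in relative entropy is known up to logarithmic factors [6]. For several variables, [7] studies competitive smoothing of conditional distributions, and [8] develops empirical Bayes methods for exchangeable arrays. In the continuous case, rotation-invariant algorithms need order $d$ or $d^2$ samples on particular tasks [9], [10], and [11] gives general limitations for noisy gradient descent. These works do not determine the regret against the oracle considered here.

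In this work, we first prove a non-asymptotic oracle inequality for discrete modalities whose symbols all have small probability. We then show that its leading term is exact, including the constant, for uniform marginals in the range stated in the abstract. The three factors identified in [1] enter through the single ratio $n\iota/m$. Additional data reduce the regret only as $1/\log N$.

We then turn to independent Gaussian modalities. For every regression function of bounded gradient energy, we characterize the oracle's loss up to an arbitrarily small additive error and a constant factor in the sample size. In particular, this gives a lower bound for every rotation-invariant algorithm on every such task. The characterization yields the limiting regret at polynomial sample sizes, outside a countable set of exponents, when $N/n$ grows subpolynomially to infinity.

Both analyses start from a bound on the information that $n$ samples carry about the recoding. The main step is to show that a predictor with so little information can be replaced by one in a fixed small class. The discrete proof uses the pinning argument of [12], [13] and the Poisson functional representation of [14], [15]. Its converse uses a first-moment argument of the kind common in graph matching [16]. The continuous proof uses the gradient outer product [17], concentration on the orthogonal group [18], and the information inequality of [19].

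## II. Problem Formulation and Analysis

### A. The Structure Oracle

Let $X=(X_1,\dots,X_k)$ be the modalities and $Y$ the label, with joint distribution $P$. The number $k$ is fixed, and logarithms are natural. Write $f(x)=\mathbb E[Y\mid X=x]$, and let $\|\cdot\|$ be the norm of $L^2(P_X)$. An estimator $\hat f$ trained on $n$ i.i.d. samples has testing loss

$$\mathcal L_n(\hat f,P)\triangleq\mathbb E\|\hat f-f\|^2 .$$

For balanced labels in $\{\pm1\}$, this is the referenced $\chi^2$ loss of [1, Eq. (16)].

A *recoding* $g=(g_1,\dots,g_k)$ acts on each modality separately. Each $g_i$ is a permutation in the discrete case and an orthogonal matrix in the continuous case. Let $P_g$ be the law of $(gX,Y)$.

**Definition 1.** *The loss of the structure oracle is*

$$\mathcal L_n^*(P)\triangleq\inf_{\hat f}\ \sup_g\ \mathcal L_n(\hat f,P_g), \tag{1}$$

*where the estimator may be designed with full knowledge of $P$.*

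An estimator that commutes with recodings has the same loss at every $P_g$. Its loss at $P$ is therefore at least $\mathcal L^*_n(P)$, even if its hyperparameters were chosen from $P$. This covers the linear combination of [1] with its optimal coefficient. It also covers fully connected networks with i.i.d. centered Gaussian first-layer weights, trained by plain stochastic gradient descent [9], [10].

**Definition 2.** *For a family $\mathcal P$ of distributions, the minimax regret of a learner with $N$ samples against the oracle with $n$ samples is*

$$\operatorname{Reg}(n,N;\mathcal P)\triangleq\inf_{\hat f}\ \sup_{P\in\mathcal P}\ \big[\mathcal L_N(\hat f,P)-\mathcal L_n^*(P)\big]. \tag{2}$$

Both families studied below contain a distribution with $f=0$, so their regrets are nonnegative.

### B. Regret for Discrete Modalities

Let $k\ge2$, let the alphabets $\mathcal X_i$ be finite, and let $Y\in\{\pm1\}$. We measure the fitness of conditional independence by

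$$\iota(P)\triangleq D\big(P\,\big\|\,P^{(\mathrm M)}\big),\qquad P^{(\mathrm M)}\triangleq P_Y\prod_{i=1}^kP_{X_i|Y}.$$

For two modalities, $\iota(P)=I(X_1;X_2\mid Y)$.

Our estimator encodes each symbol by a positive integer and fuses the integers through a table. The table is supported on tuples whose product is small. Put $S=N/\log^{k+2}N$, and let $\mathcal H_{\rm disc}$ consist of the functions

$$h(x)=\Phi\big(T_1(x_1),\dots,T_k(x_k)\big)\,\mathbb 1\Big\{\prod_{i=1}^kT_i(x_i)\le S\Big\}. \tag{3}$$

Here the encoders $T_i:\mathcal X_i\to\{1,\dots,N\}$ are arbitrary, and the entries of $\Phi$ are multiples of $1/\lceil\log N\rceil$ in $[-1,1]$.

**Theorem 3.** *Let $16\le m\le q$ and $N\ge q\log^3q$. Suppose that each alphabet has at most $q$ symbols and that each symbol has probability at most $1/m$. Then, for every $n$, least squares over $\mathcal H_{\rm disc}$ satisfies*

$$\mathcal L_N(\hat f,P)\le\mathcal L_n^*(P)+\frac{n\,(\iota(P)+3k)}{m\log N}+C\,\frac{\iota(P)+\log\log N}{\log m}, \tag{4}$$

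*where $C$ depends only on $k$.*

The estimator does not use $n$, $m$ or $\iota(P)$. The next theorem shows that the leading term of (4) cannot be improved. Let $\mathcal P(m,\iota)$ be the family of distributions under which each $X_i$ is uniform on $m$ symbols and $\iota(P)\le\iota$.

**Theorem 4.** *Fix $\varepsilon>0$ and let $m\to\infty$, with $\iota\to\infty$, $\iota=o(\log m)$ and $m^{1+\varepsilon}\le N\le m^{k-\varepsilon}$. Then, for every sequence $n$,*

$$\operatorname{Reg}\big(n,N;\mathcal P(m,\iota)\big)=\min\Big\{1,\ \frac{n\,\iota}{m\log N}\Big\}+o(1). \tag{5}$$

Formula (5) has a coding interpretation. On average, the oracle learns at most about $n\iota/m$ nats about the identities of the $k$ symbols in a test point. The learner can afford a table indexed by about $\log N$ nats. The oracle keeps an advantage only on test points for which it has learned more than $\log N$ nats, and (5) is the largest possible fraction of such points. Two cases illustrate the results.

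*Case 1*: Suppose that the marginals are uniform, $\iota(P)$ is bounded, and $n=o(m\log m)$. By Theorem 3, about $m\log^3m$ samples suffice to match the oracle up to $o(1)$, although the joint table has $m^k$ cells. The oracle can be powerful in this regime. For example, let $Y=s_1(X_1)s_2(X_2)$ with independent modalities and balanced sign functions $s_i$. Then $P^{(\mathrm M)}$ says nothing about the label, while Lemma 9 below gives $\mathcal L^*_n=O(\sqrt{m/n})$.

*Case 2*: In the setting of Theorem 4, suppose that $n\iota\sim m\log m$ and $N=m^\beta$ with $1<\beta<k$. The regret tends to $1/\beta$. Thus polynomially more data do not replace knowledge of the structure.

## III. Continuous Modalities and the Learning Algorithm

### A. Representations by Linear Features

Let $k\ge1$, and let $X_1,\dots,X_k$ be independent standard Gaussian vectors in $\mathbb R^d$. In general they are dependent given the label. We assume that $f$ lies in the Gaussian Sobolev ball

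$$\mathbb Ef(X)=0,\qquad \mathbb E|\nabla f(X)|^2\le\Gamma. \tag{6}$$

Every centered $\sqrt\Gamma$-Lipschitz function qualifies, and no low-dimensional structure is assumed. Let $\mathcal G(d,\Gamma)$ be the family of such models with $Y=f(X)+\zeta$, where $\zeta$ is independent standard Gaussian noise.

**Definition 5.** *For $0\le r\le d$, the approximation error with $r$ features per modality is*

$$A_r(f)\triangleq\min_{U_1,\dots,U_k}\Big\|f-\mathbb E\big[f(X)\,\big|\,(U_i^{\mathrm T}X_i,\ |X_i|)_{i\le k}\big]\Big\|^2, \tag{7}$$

*where each $U_i$ is a frame, that is, a $d\times r$ matrix with orthonormal columns.*

The norms $|X_i|$ are included because recodings leave them unchanged.

**Theorem 6.** *Fix $k$, $\Gamma$ and $\varepsilon>0$. Let $d\ge6$ and $0\le r\le d$. Suppose that (6) holds, and that either $Y=f(X)+\zeta$ or $Y\in\{\pm1\}$.*

*(a) There is $C=C(k,\Gamma,\varepsilon)$ such that, for all $n\ge1$,*

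$$A_r(f)-C\sqrt{\frac{n}{(r+1)d}}\ \le\ \mathcal L_n^*(P)\ \le\ A_r(f)+\varepsilon+C\sqrt{\frac{rd}{n}}. \tag{8}$$

*(b) For each integer $j\ge1$ there are $C=C(k,\Gamma,\varepsilon,j)$ and an estimator, not depending on $f$, such that*

$$\mathcal L_N(\hat f,P)\le A_r(f)+\frac{\Gamma}{j+1}+\varepsilon+C\sqrt{\frac{rd+(r+1)^j}{N}}. \tag{9}$$

By (8), each linear feature costs on the order of $d$ samples. No other property of $f$ lets a rotation-invariant method avoid this cost. For example, let $f=X_1^{\mathrm T}WX_2$, where $W$ has singular values $w_1\ge w_2\ge\cdots$. Then $A_r(f)=\sum_{l>r}w_l^2$, so the oracle's loss corresponds to keeping on the order of $n/d$ modes.

**Theorem 7.** *Fix $\kappa>0$ and let $d\to\infty$, with $n=d^{\kappa+o(1)}$, $N=d^{\kappa+o(1)}$ and $N/n\to\infty$. If $\kappa\le1$, then $\operatorname{Reg}(n,N;\mathcal G(d,\Gamma))\to0$. If $\kappa>1$, put $\theta=\min\{\kappa-1,1\}$. Unless $\kappa/\theta\in\{3,4,5,\dots\}$,*

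$$\operatorname{Reg}\big(n,N;\mathcal G(d,\Gamma)\big)\ \longrightarrow\ \frac{\Gamma}{\lfloor\kappa/\theta\rfloor+1}. \tag{10}$$

TABLE 1. THE LIMITING REGRET FOR GAUSSIAN MODALITIES.

| $\kappa$ | $(0,1]$ | $\cdots$ | $(\frac54,\frac43)$ | $(\frac43,\frac32)$ | $(\frac32,3)$ | $(3,4)$ | $(4,5)$ | $\cdots$ |
|---|---|---|---|---|---|---|---|---|
| Regret | $0$ | $\cdots$ | $\Gamma/5$ | $\Gamma/4$ | $\Gamma/3$ | $\Gamma/4$ | $\Gamma/5$ | $\cdots$ |

The oracle can locate about $d^\theta$ features, and it already knows how they interact. The learner can locate as many features, but can fit their interactions only up to degree $\kappa/\theta$. For $1<\kappa<2$ this degree decreases as data accumulate, so structural knowledge becomes more valuable. For $\kappa>2$ the oracle has located every direction. The steps then occur at the integers, as in kernel regression [20].

### B. Proposed Algorithm

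Write $[y]_B$ for $y$ clipped to $[-B,B]$. Both estimators are instances of the following least squares rule, whose objective has the form of a scalar Soft-HGR score [21].

**Algorithm 1** Least Squares over Encoders and Fusion Maps

> **Input:** samples $\{(x^{(t)},y^{(t)})\}_{t=1}^N$, a level $B\ge1$, and a finite class $\mathcal H$ of functions bounded by $B$
>
> **return** $\displaystyle\hat f\in\arg\max_{h\in\mathcal H}\ \frac1N\sum_{t=1}^N\Big(h(x^{(t)})\,[y^{(t)}]_{B^2}-\tfrac12h(x^{(t)})^2\Big)$

For discrete modalities we take $B=1$ and $\mathcal H=\mathcal H_{\rm disc}$.

For continuous modalities, fix $r$, $j$ and $\eta\in(0,1/3)$. Let $\mathcal S$ be the space of polynomials of degree at most $j$ that depend only on the first $r$ coordinates and the norm of each modality. These are polynomials in those coordinates and the squared norms, so $\dim\mathcal S\le(kr+k+1)^j$. Let $\mathcal M$ be a minimal $\eta$-net of the ball of radius $\sqrt\Gamma$ in $\mathcal S$.

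For $p\in\mathcal S$, the function $p\circ g$ depends on $g$ only through the frames formed by the first $r$ rows of the $g_i$. Let $\mathcal N$ be a minimal set of recodings whose frames approximate every tuple of frames within $\eta$ in operator norm. We take

$$\mathcal H_{\rm cont}\triangleq\{[p\circ g]_B:\ p\in\mathcal M,\ g\in\mathcal N\}.$$

Volume bounds give

$$\log|\mathcal N|\le krd\log(3/\eta),\qquad\log|\mathcal M|\le(kr+k+1)^j\log(1+2\sqrt\Gamma/\eta). \tag{11}$$

## IV. Proofs

### A. Three Standard Tools

**Lemma 8.** *Draw $g$ from a prior on recodings, and let $\mathcal D$ consist of $n$ samples from $P_g$. The Bayes loss is at most $\mathcal L_n^*(P)$. If a distribution $R$ is invariant under the recodings in the support of the prior, then $I(g;\mathcal D)\le nD(P\|R)$.*

*Proof.* An average over $g$ is at most a supremum. Also, $I(g;\mathcal D)\le\mathbb E_gD(P_g^{\otimes n}\|R^{\otimes n})=nD(P\|R)$. ∎

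**Lemma 9.** *Algorithm 1 satisfies*

$$\mathcal L_N(\hat f,P)\le\min_{h\in\mathcal H}\|h-f\|^2+4B\,\mathbb E(|Y|-B^2)_++9B^3\sqrt{\log(2|\mathcal H|)/N}.$$

*The middle term vanishes for binary labels, and is always at most $\mathbb EY^2/B$.*

*Proof.* The algorithm minimizes the empirical mean of $\ell_h=h(X)^2-2h(X)[Y]_{B^2}$. The expectation of $\ell_h$ differs from $\|h-f\|^2-\|f\|^2$ by at most $2B\,\mathbb E(|Y|-B^2)_+$. Since $|\ell_h|\le3B^3$, Hoeffding's lemma bounds the expected maximal deviation of the empirical means by $3B^3\sqrt{2\log(2|\mathcal H|)/N}$. Each error is incurred twice. The last claim uses $(|y|-B^2)_+\le y^2/(4B^2)$. ∎

**Lemma 10** ([14], [15]). *Let $\mu$ have full support on a finite set. Let $c_1,c_2,\dots$ be i.i.d. from $\mu$, and let $\tau_1<\tau_2<\cdots$ be an independent unit-rate Poisson process. For a distribution $\nu$, put $w=\nu/\mu$ and $T=\arg\min_t\tau_t/w(c_t)$. Then $c_T\sim\nu$ and $\mathbb E\log T\le D(\nu\|\mu)+1$.*

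*Proof.* The points $(\tau_t/w(c_t),c_t)$ with $w(c_t)>0$ form a Poisson process of intensity $\mathrm{Leb}\otimes\nu$. Hence $c_T\sim\nu$, and the minimum value $E$ is an independent unit exponential. Given $E$ and $c_T$, the number of arrivals before $\tau_T$ is Poisson with mean at most $Ew(c_T)$. Thus $\mathbb E[T\mid c_T]\le1+w(c_T)$. By Jensen's inequality,

$$\mathbb E\log T\le\mathbb E_\nu\log(1+w)\le D(\nu\|\mu)+\mathbb E_\nu[1/w]\le D(\nu\|\mu)+1.\qquad∎$$

### B. Proof of Theorem 3

Write $\iota=\iota(P)$, and let $C$ denote constants depending only on $k$. Since the loss is at most $4$, we may assume that $N$ exceeds such a constant. We will construct a member of $\mathcal H_{\rm disc}$ whose loss is close to the oracle's.

*Step 1: A prior on recodings.* Let $b_i(x)$ be the least integer power of two that is at least $\max\{P_{X_i}(x),1/q\}$. Then $\sum_xb_i(x)\le4$. Group the symbols of modality $i$ into *classes* by the value of $b_i$. Each modality has at most $1+\log_2q$ classes.

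Let $\sigma$ be a uniformly random recoding that preserves every class, and let $\mathcal D$ consist of $n$ samples from $P_\sigma$. With $Q=\prod_iP_{X_i}$, we have

$$D(P_X\|Q)\le D(P\|Q\otimes P_Y)=\iota+\sum_iI(X_i;Y)\le\iota+k\log2. \tag{12}$$

Let $R$ be the product of $P_Y$ and the normalized weights $b_i$. It is invariant under $\sigma$, and $R\ge4^{-k}Q\otimes P_Y$. Lemma 8 gives

$$I(\sigma;\mathcal D)\le n(\iota+3k).$$

It also shows that the Bayes estimator $h_{\mathcal D}$, which takes values in $[-1,1]$, satisfies

$$\mathbb E\big(h_{\mathcal D}(\sigma X)-f(X)\big)^2\le\mathcal L^*_n(P), \tag{13}$$

where $X\sim P_X$ is independent of everything else.

*Step 2: Making the posterior nearly a product.* Draw $U,U^{(1)},U^{(2)},\dots$ independently from $Q$. Define

$$\mathcal C_l=\big(\mathcal D,\ (U^{(t)},\sigma U^{(t)})_{t\le l}\big),\qquad H_i(l)=H(\sigma_iU_i\mid U_i,\mathcal C_l)\in[0,\log q].$$

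With $U'=U^{(l+1)}$,

$$H_i(l)-H_i(l+1)=I(\sigma_iU_i;\sigma U'\mid U_i,U',\mathcal C_l)\ge I\big(\sigma_iU_i;(\sigma_aU_a)_{a<i}\mid U,\mathcal C_l\big).$$

The inequality discards the coordinates $a\ge i$ of $\sigma U'$. It then uses that $(U_i,U'_{<i})$ and $(U_i,U_{<i})$ have the same law.

Sum over $i$ and telescope over $0\le l\le\lfloor m/\log q\rfloor$. For some $l$ in this range, the right-hand sides sum to at most $k\log^2q/m$. Fix this $l$ and write $\mathcal C=\mathcal C_l$. Let $\nu_{i,x}$ be the law of $\sigma_i(x)$ given $\mathcal C$.

For a tuple $x$, let $\Delta(x)$ be the expected total variation distance between the law of $\sigma x$ given $\mathcal C$ and the product $\bigotimes_i\nu_{i,x_i}$. By the chain rule, the sum just bounded is the mean relative entropy between these two laws at $x=U$. Pinsker's inequality gives $\mathbb E_Q\Delta\le\sqrt{k/m}\,\log q$.

To pass from $Q$ to $P_X$, put $\lambda=\frac12\log m$. Since $0\le\Delta\le1$, the Donsker–Varadhan inequality gives

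$$\lambda\,\mathbb E_{P_X}\Delta\le D(P_X\|Q)+\log\big(1+e^\lambda\,\mathbb E_Q\Delta\big).$$

Together with (12), this yields

$$\mathbb E_{P_X}\Delta\le C\,\frac{\iota+\log\log N}{\log m}. \tag{14}$$

*Step 3: Information per symbol.* The revealed symbols add at most $kl\log q\le km$ nats, so

$$I(\sigma;\mathcal C)\le n(\iota+3k)+km.$$

The restrictions $\sigma|_c$ to the classes $c$ are independent. Therefore $\sum_cI(\sigma|_c;\mathcal C)\le I(\sigma;\mathcal C)$.

Within a class $c$ of modality $i$, subadditivity of entropy and the bound $\log|c|!\ge|c|\log|c|-|c|$ give

$$\sum_{x\in c}I(\sigma_i(x);\mathcal C)\le|c|\log|c|-H(\sigma|_c\mid\mathcal C)\le I(\sigma|_c;\mathcal C)+|c|.$$

We have $P_{X_i}(x)\le\min\{1/m,b_i(x)\}$, and this upper bound is constant on each class. It follows that

$$\sum_{i,x}P_{X_i}(x)\,I(\sigma_i(x);\mathcal C)\le\frac{I(\sigma;\mathcal C)}m+4k\le\frac{n(\iota+3k)}m+5k. \tag{15}$$

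*Step 4: Encoding.* Let $\mu_i$ choose a class of modality $i$ uniformly, and then a uniform symbol in that class. Then

$$\mathbb E\,D(\nu_{i,x}\|\mu_i)\le I(\sigma_i(x);\mathcal C)+\log(1+\log_2q).$$

Independently for each modality, draw one list $(c^{(i)}_t,\tau^{(i)}_t)_t$ as in Lemma 10, with reference $\mu_i$. All symbols of that modality share the list. Let $T_i(x)$ be the index selected for $\nu_{i,x}$, and put

$$\Phi(t_1,\dots,t_k)=h_{\mathcal D}\big(c^{(1)}_{t_1},\dots,c^{(k)}_{t_k}\big).$$

Given $\mathcal C$ and $X=x$, the selected symbols have law $\bigotimes_i\nu_{i,x_i}$. By (13),

$$\mathbb E\big(\Phi(T_1(X_1),\dots,T_k(X_k))-f(X)\big)^2\le\mathcal L^*_n(P)+4\,\mathbb E_{P_X}\Delta. \tag{16}$$

By Lemma 10 and (15),

$$a\triangleq\mathbb E\log\prod_iT_i(X_i)\le\frac{n(\iota+3k)}m+C\log\log N.$$

Now predict $0$ whenever $\prod_iT_i>S$. Since $f^2\le1$, Markov's inequality shows that the loss increases by at most

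$$\min\Big\{1,\frac a{\log S}\Big\}\le\frac{a+\log(N/S)}{\log N}\le\frac{n(\iota+3k)}{m\log N}+C\,\frac{\log\log N}{\log N}. \tag{17}$$

Fix a realization of $\mathcal C$ and the lists whose loss is at most the average. Capping the indices at $N>S$ changes no prediction. Rounding the table costs $O(1/\log N)$. The resulting function belongs to $\mathcal H_{\rm disc}$.

*Step 5: Counting.* At most $S(1+\log S)^{k-1}$ tuples of positive integers have product at most $S$. Hence

$$\log|\mathcal H_{\rm disc}|\le kq\log N+CN/\log^2N\le CN/\log^2m.$$

Lemma 9 adds at most $C/\log m$ to the loss. Combining this with (14), (16) and (17) proves (4). ∎

### C. Proof of Theorem 4

Write $\rho=\min\{1,n\iota/(m\log N)\}$. The upper bound follows from Theorem 3 when $\rho<1$, and from the zero predictor when $\rho=1$.

For the lower bound, fix $\eta\in(0,1/2)$. Since the regret is nonnegative, we may assume that $\rho\ge\eta$. Set

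$$\delta_0=(1-\eta)\rho,\qquad L=\big\lceil(N\log N)^{1/k}\big\rceil,\qquad K=\big\lfloor e^{(\iota-k)/\delta_0}\big\rfloor .$$

Then $K\to\infty$, $K=m^{o(1)}$ and $LK=o(m)$. Let $m_0$ be the largest multiple of $LK$ not exceeding $\delta_0m$. Put $\delta=m_0/m=\delta_0-o(1)$.

*Step 1: Construction.* In each modality, call $m_0$ symbols *special*. A *layout* assigns to each special symbol a type in $\{1,\dots,L\}$ and a phase in $\mathbb Z_K$, using every pair equally often within each modality. For a tuple $x$ of special symbols, write $t_c(x)$ for its tuple of types under the layout $c$.

Given a table $\psi:\{1,\dots,L\}^k\to\mathbb Z_K$, say that $x$ *fits* $c$ if its $k$ phases sum to $\psi(t_c(x))$. Fix a layout $c_0$. We choose $\psi$ so that, for every layout $c$ and a uniform special tuple $x$,

$$\Pr\big(t_c(x)\ne t_{c_0}(x),\ x\text{ fits both }c\text{ and }c_0\big)\le2/K^2. \tag{18}$$

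Such a table exists. If the entries of $\psi$ are independent and uniform, the left side has mean at most $K^{-2}$. Changing one entry changes it by at most $2L^{-k}$. By McDiarmid's inequality, (18) fails for a given $c$ with probability at most $\exp(-L^k/(2K^4))$. There are at most $m^{km}$ layouts, and $L^k/K^4\ge m^{1+\varepsilon-o(1)}$, so a union bound applies.

For a sign table $\xi:\{1,\dots,L\}^k\to\{\pm1\}$, define $P^\xi$ as follows.

- With probability $\delta$, the tuple $X$ is uniform among the special tuples that fit $c_0$, and $Y=\xi(t_{c_0}(X))$.
- Otherwise, the $X_i$ are independent uniform nonspecial symbols, and $Y$ is a fair coin.

Since $k\ge2$, each special symbol lies in the same number of fitting tuples. All marginals are therefore uniform.

Relative to the uniform law on all pairs $(x,y)$, the density of $P^\xi$ on its support is $2K\delta^{1-k}$ in the first case and $(1-\delta)^{1-k}$ in the second. Moreover, $P^{(\mathrm M)}$ minimizes $D(P\|\cdot)$ among conditionally independent laws. Hence

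$$\iota(P^\xi)\le\delta\log K+k\log2\le\iota,$$

and $P^\xi\in\mathcal P(m,\iota)$.

*Step 2: The learner.* Draw the entries of $\xi$ as independent fair signs. The type tuple of a special test point occurs in the training set with probability at most $N/L^k=o(1)$. If it does not occur, its sign is independent of the data. Thus every learner has loss at least $\delta-o(1)$ for some $\xi$.

*Step 3: The oracle.* We show that $\mathcal L_n^*(P^\xi)=o(1)$ uniformly in $\xi$. First suppose that the sets of special symbols are known. The argument is the same under every recoding, so we continue to call the true layout $c_0$. Put

$$s=\big\lfloor(1-\eta/2)\,\delta\rho m\log N/\iota\big\rfloor\le(1-\eta/2)\delta n.$$

With probability $1-o(1)$, the first $\lfloor(1-\eta/4)n\rfloor$ samples contain at least $s$ special tuples. The oracle takes the first $s$ and selects any layout $c$ that they all fit. It predicts $\xi(t_c(x))$ on special tuples and $0$ elsewhere.

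Let $\beta(c)$ be the fraction of the $km_0$ special symbols whose type under $c$ is wrong. The loss of this predictor is at most $4k\beta(c)$.

Since $s/m_0\to\infty$, with probability $1-o(1)$ each empirical marginal of the $s$ tuples is within $o(1)$ of uniform in total variation. On this event, for every $c$, at least $(\beta(c)-o(1))s$ of the tuples have a wrong type. By (18), a special sample has a wrong type and still fits $c$ with probability at most $2/K$.

Fix $\beta_0>0$ and consider a layout with $\beta(c)=\beta\ge\beta_0$. The probability that the event holds and all $s$ tuples fit $c$ is at most

$$2^s(2/K)^{(\beta-o(1))s}=\exp\big(-(\beta-o(1))\,s\log K\big).$$

The number of layouts with this value of $\beta$ is at most

$$(2K)^{km_0}L^{\beta km_0}=\exp\big((\beta+o(1))\,km_0\log L\big).$$

Our parameters satisfy

$$s\log K\sim(1-\eta/2)\rho m\log N,\qquad km_0\log L\sim(1-\eta)\rho m\log N.$$

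A union bound over these layouts and the at most $km$ values of $\beta$ shows that the selected layout has $\beta(c)<\beta_0$ with probability $1-o(1)$. Since $\beta_0$ is arbitrary, the expected loss is $o(1)$.

The oracle does not know the special sets. It runs the procedure for each of the at most $2^{km}$ guesses, returning zero if the procedure fails. It then applies Lemma 9 to these predictors on the remaining samples. The additional loss is $O(\sqrt{m/(\eta n)})$. This is $o(1)$ because $n/m\ge\eta\log N/\iota\to\infty$.

The regret is therefore at least $(1-\eta)\rho-o(1)$. Letting $\eta\to0$ proves (5). ∎

### D. Proof of Theorem 6

We use the following standard facts about the Hermite decomposition $f=\sum_lf_l$ [22].

- The gradient energy is $\mathbb E|\nabla f|^2=\sum_ll\|f_l\|^2$.
- An orthogonal change of variables acts on the degree-$l$ component through its $l$-th tensor power.
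- Polynomials of degree at most $j$ satisfy $\mathbb Ep^4\le9^j\|p\|^4$.

In particular, (6) implies

$$\|f\|^2\le\Gamma,\qquad\sum_{l>j}\|f_l\|^2\le\frac\Gamma{j+1}. \tag{19}$$

*Step 1: A prior for the lower bound in (8).* Since $A_r$ is nonincreasing in $r$, it suffices to treat $r\le d/2$, at the cost of changing $C$.

Let $\Sigma_i=\mathbb E[\nabla_if\,\nabla_if^{\mathrm T}]$, where $\nabla_i$ is the gradient in modality $i$. Let $V_i$ be spanned by its top $r$ eigenvectors, and let $\Sigma_i^\perp$ be its restriction to $V_i^\perp$. Every eigenvalue of $\Sigma_i^\perp$ is at most $\operatorname{tr}\Sigma_i/(r+1)$. Therefore

$$\Lambda^2\triangleq\sum_i\|\Sigma_i^\perp\|_{\mathrm F}^2\le\frac{\Gamma^2}{r+1}. \tag{20}$$

Draw $g$ from Haar measure on $G_0=\prod_iSO(V_i^\perp)$, and let $\mathcal D$ consist of $n$ samples with regression function $f\circ g$. Apply Lemma 8 with the reference law under which $X$ is standard Gaussian and $Y$ is an independent standard Gaussian or fair coin. In either case,

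$$I(g;\mathcal D)\le n\|f\|^2\le n\Gamma.$$

The Haar average $\bar f=\mathbb E_g[f\circ g]$ is the conditional expectation of $f$ given the projections onto the $V_i$ and the norms. Hence $\|f-\bar f\|^2\ge A_r(f)$.

Let $g'$ be a second draw from the posterior, conditionally independent of $g$ given $\mathcal D$. Put

$$F(g,g')=\langle f\circ g,f\circ g'\rangle-\|\bar f\|^2.$$

The Bayes loss equals

$$\|f\|^2-\mathbb E\big\|\mathbb E[f\circ g\mid\mathcal D]\big\|^2=\|f-\bar f\|^2-\mathbb EF(g,g'). \tag{21}$$

For fixed $g'$, the function $F(\cdot,g')$ has Haar mean zero.

*Step 2: The function $F(\cdot,g')$ is $\Lambda$-Lipschitz.* We use the geodesic distance induced by the Frobenius norm. First let $f$ be a polynomial, and put $u=f\circ g$ and $v=f\circ g'$. Let $\Omega=\bigoplus_i\Omega_i$, where $\Omega_i$ is antisymmetric and supported on $V_i^\perp$. Write $\nabla_i^\perp$ for the gradient along $V_i^\perp$. Gaussian integration by parts gives

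$$\frac{d}{dt}\Big|_{t=0}F(ge^{t\Omega},g')=\mathbb E[v\,\nabla u^{\mathrm T}\Omega X]=\sum_i\big\langle\Omega_i,\ \mathbb E[\nabla_i^\perp u\,(\nabla_i^\perp v)^{\mathrm T}]\big\rangle_{\mathrm F}.$$

The term containing the Hessian of $u$ vanishes because $\Omega$ is antisymmetric.

For random vectors $(a,b)$ with an independent copy $(a',b')$, the Cauchy–Schwarz inequality gives

$$\|\mathbb Eab^{\mathrm T}\|_{\mathrm F}^2=\mathbb E[(a\cdot a')(b\cdot b')]\le\|\mathbb Eaa^{\mathrm T}\|_{\mathrm F}\,\|\mathbb Ebb^{\mathrm T}\|_{\mathrm F}.$$

The second-moment matrices of $\nabla_i^\perp u$ and $\nabla_i^\perp v$ are both orthogonally conjugate to $\Sigma_i^\perp$. The derivative is therefore at most $\Lambda\|\Omega\|_{\mathrm F}$ in absolute value.

For general $f$, keep the $V_i$ fixed and apply this bound to the Hermite truncations of $f$. They converge in $L^2$ together with their gradients, so the Lipschitz bound passes to the limit.

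*Step 3: Concentration.* On a product of copies of $SO(d')$ with $d'\ge3$, every mean-zero $\Lambda$-Lipschitz function $F$ satisfies

$$\log\mathbb Ee^{\lambda F}\le C_0\lambda^2\Lambda^2/d'\qquad(\lambda\in\mathbb R),$$

where $C_0$ is an absolute constant [18, Ch. 5]. Here $d'=d-r\ge d/2$.

Both $g$ and $g'$ are Haar distributed, and $I(g;g')\le I(g;\mathcal D)$. As in [19], the Donsker–Varadhan inequality gives

$$\lambda\,\mathbb EF(g,g')\le n\Gamma+2C_0\lambda^2\Lambda^2/d\qquad(\lambda>0).$$

Optimizing over $\lambda$ yields $\mathbb EF\le\Lambda\sqrt{8C_0n\Gamma/d}$. With (20), (21) and Lemma 8, this proves the lower bound in (8).

*Step 4: The upper bounds.* We bound the loss at every $f\circ g$. We may therefore assume that the minimum in (7) is attained by the first $r$ coordinates of each modality.

The corresponding conditional expectation is an average over $O(d-r)^k$, so it commutes with Hermite truncation. Let $p\in\mathcal S$ be obtained from $f$ by taking this average and truncating at degree $j$. Orthogonality and (19) give

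$$\|p\|^2\le\Gamma,\qquad\|f-p\|^2\le A_r(f)+\frac\Gamma{j+1}. \tag{22}$$

Suppose that two frames $U,U'$ are within $\eta$ in operator norm. The matrix

$$U'U^{\mathrm T}+(\mathrm{Id}-U'U'^{\mathrm T})(\mathrm{Id}-UU^{\mathrm T})$$

is within $3\eta$ of the identity. It maps $U$ to $U'$, and maps the orthogonal complement of $U$ into that of $U'$. Its orthogonal polar factor $O$ thus satisfies $OU=U'$ and $\|O-\mathrm{Id}\|_{\rm op}\le6\eta$.

Apply this in each modality, and use $\|O^{\otimes l}-\mathrm{Id}\|_{\rm op}\le l\|O-\mathrm{Id}\|_{\rm op}$. For every $g$ we obtain $\tilde g\in\mathcal N$ with

$$\|p\circ g-p\circ\tilde g\|\le6j\eta\sqrt\Gamma.$$

Replacing $p$ by a member of $\mathcal M$ costs at most $\eta$ in norm. By the fourth-moment bound, clipping costs at most $3^j\Gamma/B$ in norm. Choose $\eta$ small and $B$ large in terms of $\Gamma$, $j$ and $\varepsilon$. Then (11), (22) and Lemma 9 prove (9).

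The oracle knows $p$, so it can use the smaller class $\{[p\circ g]_B:g\in\mathcal N\}$, whose log-cardinality is $O(rd)$. Taking $j\ge2\Gamma/\varepsilon$, and approximation accuracy $\varepsilon/2$, proves the upper bound in (8) for $r\ge1$. For $r=0$, the oracle outputs the conditional expectation given the norms, which needs no samples. ∎

### E. Proof of Theorem 7

*Upper bound.* Take $r=\min\{d,\lfloor\sqrt{nN}/d\rfloor\}$. If $r=d$, then $A_r(f)=0$. Otherwise $(r+1)d\ge\sqrt{nN}$, and (8) applies. In both cases, uniformly in $f$,

$$A_r(f)\le\mathcal L_n^*(P)+C(n/N)^{1/4}=\mathcal L_n^*(P)+o(1).$$

Also $rd=o(N)$. By (9), the limit superior of the regret is at most $\Gamma/(j+1)$ for every fixed $j$ with $(r+1)^j=o(N)$.

If $\kappa\le1$, then $r+1=d^{o(1)}$ and every $j$ qualifies. If $\kappa>1$, then $r+1=d^{\theta+o(1)}$ and every $j<\kappa/\theta$ qualifies. The value $j=2$ always qualifies, because $(r+1)^2\le3rd+1$. Since $\kappa/\theta\ge2$, the hypothesis lets us take $j=\lfloor\kappa/\theta\rfloor$.

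*Lower bound.* Let $\kappa>1$ and $J=\lfloor\kappa/\theta\rfloor+1$. Choose $\theta'<\theta$ with $J\theta'>\kappa$, and put $r=\lfloor d^{\theta'}\rfloor$.

Consider the multilinear monomials $x_A$ of degree $J$ in the first $r$ coordinates of the $k$ modalities. They are orthonormal, and their number $w=\binom{kr}J$ satisfies $w/N\to\infty$. For signs $\xi_A$, define

$$f_\xi(x)=\sqrt{\frac\Gamma{Jw}}\ \sum_A\xi_Ax_A .$$

Then $f_\xi$ satisfies (6), $\|f_\xi\|^2=\Gamma/J$, and $A_r(f_\xi)=0$. Since $rd=o(n)$, (8) shows that the oracle's loss tends to zero uniformly in $\xi$.

Draw the signs independently and uniformly, and let $\mathcal D$ be the learner's data. Comparison with a pure-noise label gives

$$\sum_AI(\xi_A;\mathcal D)\le I(\xi;\mathcal D)\le N\Gamma/2.$$

Pinsker's inequality gives $\mathbb E\big(\mathbb E[\xi_A\mid\mathcal D]\big)^2\le2I(\xi_A;\mathcal D)$. The learner's Bayes loss is therefore at least

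$$\frac\Gamma J\Big(1-\frac{N\Gamma}w\Big)=\frac\Gamma J-o(1).$$

This proves (10). ∎

## V. Conclusion

We determined the limiting regret against an oracle that knows the dependency structure in two models. For uniform discrete modalities in the range of Theorem 4, it is the oracle's information budget per symbol divided by the logarithm of the learner's sample size, capped at one. For independent Gaussian modalities with bounded gradient energy, the oracle is limited to the norms and on the order of $n/d$ linear features. Under the assumptions of Theorem 7, the regret peaks at $\Gamma/3$.

The results are statistical, and we do not claim that Algorithm 1 is computationally efficient. They do not determine the regret for fixed $\iota$ in the discrete model. In the Gaussian model, they leave open the case $N=n$, the jump points of the staircase, and correlated modalities.
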